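# Limits of Optimality Conditions and A-Posteriori Bounds for Ramp Metering in the Monotonic Cell Transmission Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the Total Time Spent by ramp metering in the monotonic Cell Transmission Model. Schmitt, Ramesh and Lygeros showed that the distributed best-effort controller is optimal if no cell is ever restrictive, and that two simulations bound the optimal cost in every case. We show how far these results can be improved in the worst case.

We construct freeways on which the optimality condition fails in exactly one cell at exactly one time step, and whose optimality gap encodes a prescribed piecewise-affine minimization problem. With classical piecewise-affine cells, deciding whether best-effort control is optimal is then as hard as general linear programming. If one supply function has a single convex kink, however slight, the question is strongly coNP-complete. Hence no efficiently verifiable condition is both necessary and sufficient in the monotonic model, unless NP = coNP.

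We also show that it is NP-hard to tell whether the optimum lies near the lower or the upper simulation bound, even when the bounds differ by a factor of almost $T$, the horizon. This holds for four cells and one metered onramp, using two non-concave supply functions and a split ratio exponentially close to one. The factor is asymptotically tight.

## 1 Introduction

A ramp meter holds vehicles on an onramp in order to protect the flow on the freeway. We consider the choice of metering rates that minimize the Total Time Spent (TTS) over a finite horizon, for a freeway stretch described by the Cell Transmission Model (CTM) [2] with the asymmetric onramp model of [3].

Efficient solution methods for this problem rely on concavity. For piecewise-affine, concave fundamental diagrams, relaxing the flow equations gives a linear program [3, 4]. Exact convex relaxations have since been found for networks [5, 6] and for uncertain demands [7]. Jafari and Savla [8] showed that a decentralized policy is optimal for a class of networks without merges.

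Schmitt, Ramesh and Lygeros [1] need only monotonicity, and so also cover non-concave supply functions such as those allowed in [9]. Their best-effort (BE) controller steers each density towards its critical value. They prove that it is optimal if no cell is ever *restrictive*, a property that can be read off a simulation. They also prove that a second simulation solves the problem exactly if the constant bounds on the metering rates are dropped. This yields the bounds $\mathrm{TTS}_{\rm LB}\le \mathrm{TTS}^*\le \mathrm{TTS}_{\rm BE}$. In their case study the condition fails on most days, but only at few time steps.

This suggests two questions. Can the sufficient condition be completed to an exact test, at least when violations are rare? Can a more elaborate, but still efficient, computation always narrow the interval between the two bounds?

Our main result, Theorem 1, shows that one violation already makes the exact question hard. For any signed sum $h$ of positive parts of affine functions, we build a freeway with exactly one violation whose optimality gap is a known multiple of $\max\{0,-\min_{[0,1]^m}h\}$. The resulting picture is as follows.

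| Violations under BE control | Cells | Is BE control optimal? |
|---|---|---|
| none | monotonic | always [1] |
| exactly one | classical | as hard as linear programming (Corollary 1) |
| exactly one | classical, except for one convex kink | strongly coNP-complete (Corollary 2) |

Theorem 2 answers the second question in the negative for monotonic cells, unless P = NP. It also shows that approximating $\mathrm{TTS}^*$ within a factor $(1-\varepsilon)T$ is NP-hard, whereas every feasible plan is within a factor $T+1$.

The closest earlier hardness result we know is due to Erera, Daganzo and Lovell [10], who treat access control in multicommodity FIFO networks. Our instances are single stretches with constant split ratios and no capacity drop. We know of no earlier hardness result in this setting.

Several ideas come from other areas. Linear programs were encoded in two-commodity flows by Itai [11], and more efficiently in [12]. Hardness of checking local optimality goes back to Murty and Kabadi [13]. The encoding of cuts by positive parts in Corollary 2 appears in [14], and the encoding of Subset Sum by a non-convex penalty is standard [15]. Theorem 2 is in the spirit of Busygin and Pasechnik [16], who show that the Lovász bound cannot always be improved efficiently.

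Our instances are artificial. Capacities and wave speeds vary between cells, demands change abruptly, and the gap in Theorem 1 is small relative to TTS. The results restrict what can be proved for the model class, and do not contradict the good empirical performance reported in [1].

Section 2 recalls the model. Section 3 introduces two freeway modules, which Section 4 combines to prove the main result. Section 5 treats the a-posteriori bounds, and Section 6 concludes. We write $x^+=\max\{x,0\}$ and $[x]_l^u=\min\{u,\max\{x,l\}\}$. The sequence $\delta_a$ equals one at index $a$ and zero elsewhere.

## 2 Problem formulation

We use the model of [1] with unit sampling time and unit cell lengths. Cell $k\in\{1,\dots,n\}$ has density $\rho_k$, onramp queue $q_k$, external demand $w_k\in[0,\bar r_k]$ and metering rate $r_k$. A fraction $\bar\beta_k\in(0,1]$ of its outflow stays on the mainline. The dynamics are

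$$
\begin{aligned}
\rho_k(t+1)&=\rho_k(t)+\phi_{k-1}(t)+r_k(t)-\phi_k(t)/\bar\beta_k,\\
q_k(t+1)&=q_k(t)+w_k(t)-r_k(t),\\
\phi_k(t)&=\min\{d_k(\rho_k(t)),\,s_{k+1}(\rho_{k+1}(t))\},
\end{aligned}
$$

with $\phi_0=w_0$ and $\phi_n=d_n(\rho_n)$. A *plan* $r$ is feasible if $0\le q_k\le\bar q_k$ and the *rate bounds* $0\le r_k\le\bar r_k$ hold. An onramp with $\bar q_k=0$ is *unmetered*, since it forces $r_k=w_k$. The minimum of

$$\mathrm{TTS}=\sum_{t=0}^T\sum_{k=1}^n\big(\rho_k(t)+q_k(t)\big)$$

over feasible plans is denoted by $\mathrm{TTS}^*$.

**Assumption 1** (monotonic CTM [1]). Each cell has a critical density $\rho_k^c$ and a jam density $\bar\rho_k>\rho^c_k>0$. The demand $d_k$ is nondecreasing, $\bar\beta_k$-Lipschitz, zero at $0$ and constant above $\rho_k^c$. The supply $s_k$ is nonincreasing, $1$-Lipschitz, constant below $\rho_k^c$ and zero at $\bar\rho_k$.

Let $F_k=\min\{d_k(\rho_k^c),s_{k+1}(\rho_{k+1}^c)\}$ be the capacity. We call a cell *classical* if

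$$d_k(\rho)=\bar\beta_k\min\{\rho,C\},\qquad s_k(\rho)=\min\{F,\gamma_k(\bar\rho_k-\rho)\}$$

for some $C,F>0$ and $\gamma_k\in(0,1]$. Between classical cells the flow has the usual form $\min\{\bar\beta_k\rho_k,\,F_k,\,\gamma_{k+1}(\bar\rho_{k+1}-\rho_{k+1})\}$. In complexity statements, $d_k$ and $s_k$ are piecewise affine and given by their breakpoints, all data are rational, and demands are listed for each time step.

The *BE controller* chooses, at each onramp and time, the feasible rate that brings $\rho_k(t+1)$ closest to $\rho_k^c$. Its cost is $\mathrm{TTS}_{\rm BE}$.

**Definition 1** ([1]). Cell $k$ is *restrictive* at time $t$ if

1. $q_k(t)<\bar q_k$ and $s_k(\rho_k(t))=\phi_{k-1}(t)<F_{k-1}$, or
2. $q_k(t)>0$ and $d_k(\rho_k(t))=\phi_k(t)<F_k$.

A *violation* is a pair $(k,t)$ that is restrictive under BE control. Cells with $\bar q_k=0$ are never restrictive.

By [1, Theorem 1], BE control is optimal if there is no violation. Let $\mathrm{TTS}_{\rm LB}$ be the optimal cost without the rate bounds. By [1, Corollary 1], it is obtained by simulating the BE controller without these bounds.

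**Remark 1.** Onramp flows are not limited by the supply, so a poor plan might exceed a jam density. We extend $d_k$ and $s_k$ as constants beyond $\bar\rho_k$. Our lower bounds hold for all plans, and the plans we exhibit respect the jam densities. The results are therefore the same if $\rho_k\le\bar\rho_k$ is imposed as a constraint.

It is convenient to scale the offramps away. A *weighted freeway* has $\bar\beta_k=1$ for all $k$, weights $p_1\ge\dots\ge p_n>0$, and cost $\mathrm{TTS}=\sum_t\sum_kp_k(\rho_k+q_k)$.

**Lemma 1.** Every weighted freeway is a rescaling of an instance of the monotonic CTM with $\bar\beta_k=p_{k+1}/p_k$, where $p_{n+1}=p_n$. The rescaling preserves feasibility, cost, BE control, restrictiveness, classical cells and the slopes of the supply functions.

From now on we work with weighted freeways. Let $\Phi_k(t)=\sum_{t'<t}\phi_k(t')$ be the cumulative flows. The next lemma is a form of [1, Lemma 2].

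**Lemma 2.** TTS is a nonincreasing function of the cumulative flows $\Phi_1,\dots,\Phi_n$. Moreover, fix the initial state and the metering rates of cells $j,\dots,n$. If $\Phi_{j-1}$ or some supply functions are increased pointwise, then none of $\Phi_j,\dots,\Phi_n$ decreases at any time.

Both proofs are in Appendix A.

## 3 Two freeway modules

### 3.1 Slots and signals

In Sections 3 and 4 the freeway is initially empty. Free-flowing traffic advances one cell per step, so we index time by *slots* that move with it. Put $x_k(\tau)=\rho_k(\tau+k)$ and $f_k(\tau)=\phi_k(\tau+k)$. The ramp demand and the release $r_k[\tau]$ in slot $\tau$ are those at time $\tau+k-1$, and the queue in slot $\tau$ is $q_k[\tau]=q_k(\tau+k)$. Then

$$
\begin{aligned}
x_k(\tau)&=\big(x_k(\tau-1)-f_k(\tau-1)\big)+f_{k-1}(\tau)+r_k[\tau],\\
f_k(\tau)&=\min\{d_k(x_k(\tau)),\,s_{k+1}(x_{k+1}(\tau-1))\}.
\end{aligned}
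$$

We call $x_k-f_k$ the *backlog*. All demand arrives in slots $1,\dots,H$, and $T=H+n$. If all traffic has left by slot $H$, then $\sum_\tau f_k(\tau)$ does not depend on the plan. In that case TTS is a constant plus the weighted sum of all backlogs and queues. The part of this sum that arises in a group of cells is the *cost* of the group.

Let $\sigma$ be nondecreasing, $1$-Lipschitz and unbounded, with $\sigma(0)=0$. We write $\mathcal K(F,C,\sigma)$ for the cell with critical density $C$ and

$$d(x)=\min\{x,C\},\qquad s(x)=\big(F-\sigma((x-C)^+)\big)^+ .$$

It is classical if $\sigma$ is linear.

The freeway is a chain of *modules* with *levels* $F=10,14,18,\dots$. A module of level $F$ starts with a classical *buffer* cell, given by

$$d(x)=\min\{x,F\},\qquad s(x)=\min\{F,2F+2-x\},\qquad \rho^c=F+2 .$$

The module has one or more *windows* $(a,e)$ with $e\ge a+2$, where the intervals $[a,e]\subseteq[1,H]$ are disjoint. We write $\ell=e-a-1$. The *nominal input* is $\lambda(\tau)=F$ if $a<\tau<e$ for some window, and $\lambda(\tau)=F-2$ in the other slots of $[1,H]$.

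If the total arrivals at the buffer are $\lambda+z$, we call $z$ the *input signal*. The *nominal output* is the outflow of the module for $z=0$, with no vehicles held on its ramps. The deviation from it is the *output signal*.

Each buffer has an unmetered onramp whose demand is $\lambda$ minus the nominal output of the preceding module. This demand is nonnegative, because a module of level $F-4$ never discharges more than $F-2$ per slot. Thus each output signal becomes the next input signal. In the trajectories computed below the buffer density never exceeds $F+2$, so no module obstructs its predecessor.

### 3.2 The splitter

A *splitter* consists of a buffer and a cell $\mathcal K(F,F+2,\sigma)$, both of weight $p$. Each window has an *offset* $\eta\in\{0,1\}$. An unmetered onramp adds $4+\eta$ vehicles to the second cell in slot $a$.

**Lemma 3.** Suppose that $|z|\le1$ and that $z$ vanishes on $(a,e]$ for each window. Then each window costs

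$$p\big(E+\ell\,\sigma(E)\big),\qquad E=(\eta+z(a))^+ ,$$

and there is no other cost. If $\eta=1$ and $\sigma(E)=\gamma E$, the window replaces the term $z(a)\delta_a$ of the signal by $z(a)\big((1-\gamma)\delta_{a+1}+\gamma\delta_e\big)$.

*Proof.* Outside the intervals $[a,e]$, at most $F-1$ vehicles arrive per slot, and they pass both cells without backlog.

In slot $a$ the second cell has density $F+2+\eta+z(a)$, so its backlog is $E\le2$. For $\eta=1$ its outflow is $F+2$, whatever $z(a)$ is. In slot $a+1$ it admits $F-\sigma(E)$ vehicles. Its density is then $F+E-\sigma(E)\le F+2$, all of which leaves.

The buffer receives $F$ vehicles in each of the slots $a+1,\dots,e-1$, so it keeps the backlog $\sigma(E)$ for these $\ell$ slots. In slot $e$ it holds $F-2+\sigma(E)\le F$ vehicles, which pass both cells. Both claims follow. ∎

We denote the classical splitter with one window, $\eta=1$ and $\sigma(E)=\gamma E$ by $\mathrm{Split}(a,e,\gamma)$. A chain of these can spread a signal, provided that the order in time is preserved.

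**Lemma 4.** Let $t_1<\dots<t_r$ be *source* slots. Give each source a set of *target* slots, with positive fractions that sum to one. Suppose that

- all targets of $t_\nu$ precede all targets of $t_{\nu+1}$;
- a source $t$ with $g$ targets has all of them after slot $t+g$;
- $|z|\le1$, and $z$ vanishes from $t_1$ to the last target, except at the sources.

Then a chain of classical splitters, one per target, distributes the value at each source over its targets in the given fractions. The rest of the signal is unchanged, and the cost is affine in the source values.

*Proof.* Treat the sources from last to first. For a source $t$ with targets $t'_1<\dots<t'_g$ and fractions $\gamma_1,\dots,\gamma_g$, apply

$$\mathrm{Split}\Big(t+g-i,\ t_i',\ \frac{\gamma_i}{\gamma_1+\dots+\gamma_i}\Big),\qquad i=g,g-1,\dots,1 .$$

Before step $i$, the undistributed amount $(\gamma_1+\dots+\gamma_i)z(t)$ is in slot $t+g-i$. Everything already distributed lies after $t_i'$, so Lemma 3 applies. The last step leaves no remainder. ∎

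### 3.3 The switch

The second module contains a metered onramp. It provides decision variables, and it lets one part of a signal cross another by waiting on the ramp.

A *switch* $\mathrm{Sw}(a,e,b)$ has one window $(a,e)$, with $a\ge3$ and $e<b\le H$. It consists of three classical cells:

- a buffer of weight $p^+$;
- a *merge cell* $\mathcal K(F,F+1,\mathrm{id})$ of weight $p\le p^+$, whose onramp has $\bar r=\bar q=1$, demand $1$ in slots $a,\dots,b-1$, and no other demand;
- a *gate* $\mathcal K(F+1,F+1,\mathrm{id})$ of weight $p$, whose unmetered onramp adds $8$ vehicles in slot $a-2$.

An input signal is *admissible* if $|z|\le1$, $u:=z(a)\ge0$, and $z$ vanishes on the rest of $[a-2,e-1]$. For $v\in[0,u]$, the *canonical plan with parameter $v$* keeps a queue of $u-v$ in slots $a,\dots,b-1$ and no queue otherwise.

**Lemma 5.** Let the input signal be admissible.

1. The canonical plan is feasible and replaces the term $u\delta_a$ of the signal by $v\delta_e+(u-v)\delta_b$. Up to a constant, its cost is
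$$p(b-a)u+\pi v,\qquad\text{with the price}\quad \pi=(p^+-p)\ell-p(b-e).$$
2. BE control is the canonical plan with $v=0$. If $u=0$, it has no violation. If $z=\delta_a$ and $b=e+1$, it has exactly one.
3. For every feasible plan there is a canonical plan under which the cumulative outflows of all three cells are at least as large at all times.

*Proof.* (1) Traffic flows freely before slot $a-2$. In slot $a-2$ the gate has density $F+6$, so it admits only $F-4$ vehicles in slot $a-1$. From slot $a-1$ on, its density is at most $F+1$ and it has no backlog. The other two cells evolve as follows.

| Slot | Buffer outflow | Ramp release | Merge density | Merge outflow |
|---|---|---|---|---|
| $a-1$ | $F-2$ | $0$ | $F-2$ | $F-4$ |
| $a$ | $F-2+u$ | $1-u+v$ | $F+1+v$ | $F+1$ |
| $a+1$ | $F-v$ | $1$ | $F+1$ | $F+1$ |
| $a+2,\dots,e-1$ | $F$ | $1$ | $F+1$ | $F+1$ |
| $e$ | $F-2+z(e)+v$ | $1$ | $F-1+z(e)+v$ | $F-1+z(e)+v$ |

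After slot $e$ traffic flows freely. The ramp releases $1$ up to slot $b-1$, and $u-v$ in slot $b$. This gives the output signal.

The buffer has backlog $v$ for $\ell$ slots, the merge cell has backlog $v$ in slot $a$, and the queue is $u-v$ for $b-a$ slots. All other backlogs are constant. The variable cost is therefore $p^+\ell v+pv+p(b-a)(u-v)$, as claimed.

(2) For $v=0$ the merge density is critical in slot $a$. In every other slot the ramp releases as much as is feasible, and the density is at most critical. This is the BE rule.

The supply of the merge cell is always maximal, so case 1 of Definition 1 never occurs. If $u=0$ there is no queue, so case 2 does not occur either. If $z=\delta_a$ and $b=e+1$, the queue is positive in slots $a,\dots,e$. The outflow equals the capacity $F+1$ in all of these except slot $e$, where it equals the demand $F-1$.

(3) Given a feasible plan, put $v=(u-q[a])^+$. Let $I$, $G$, $D$ and $R$ be the cumulative buffer arrivals, buffer outflow, merge outflow and ramp releases, up to and including a slot. Mark their canonical values with hats. Both trajectories agree before slot $a$.

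The merge density in slot $a$ is $F+1+u-q[a]$. Hence the buffer discharges at most $F-v$ in slot $a+1$, and at most $F$ in any slot. So $G\le I-v=\hat G$ for $a<\tau<e$, and $G\le I=\hat G$ otherwise.

In slots $a,\dots,b-1$ the ramp demand equals $\bar r$, so the queue cannot fall below $q[a]\ge u-v$. Hence $R\le\hat R$ in all slots.

It follows that $D\le G+R\le\hat G+\hat R=\hat D$ for $\tau>a$. Also $D(a)\le D(a-1)+F+1=\hat D(a)$. Finally, for $\tau\ge a$ the cumulative outflow of the gate is at most $D+8\le\hat D+8$, which is its canonical value. ∎

## 4 A single violation of the optimality conditions

Let $m,M\ge1$, and let $\alpha_i(y)=\alpha_{i0}+\sum_{j=1}^m\alpha_{ij}y_j$, for $0\le i\le M$, have integer coefficients. For a partition $\{1,\dots,M\}=I_+\cup I_-$, define

$$h(y)=\alpha_0(y)+\sum_{i\in I_+}\alpha_i(y)^+-\sum_{i\in I_-}\alpha_i(y)^+ .$$

Fix $\varepsilon\in(0,1)$ such that $1/\varepsilon$ is an integer.

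**Theorem 1.** For every such $h$ there are an instance of the monotonic CTM, with $n=O(mM)$ and $T=O(m^2+mM^2)$, and a number $c>0$ with the following properties.

1. BE control has exactly one violation.
2. If $I_-=\emptyset$, all cells are classical. Otherwise the only exception is the last cell, whose supply function has the three slopes $0$, $-1$ and $-(1-\varepsilon)$.
3. The optimal cost is
$$\mathrm{TTS}^*=\mathrm{TTS}_{\rm BE}+c\cdot\min\Big\{0,\ \min_{y\in[0,1]^m}h(y)\Big\}.$$
4. If the BE plan is not optimal, it is not a local minimum either.

The instance and $c$ can be computed with a number of arithmetic operations polynomial in $m$ and $M$, and also in logarithmic space. All data are ratios of integers bounded by a polynomial in $m$, $M$, $1/\varepsilon$ and $\max|\alpha_{ij}|$.

The idea is as follows. The restrictive onramp can deviate from BE control by an amount $\theta$, which sends a surplus and a deficit of size $\theta$ downstream. Further onramps divide the surplus according to variables $y_j\in[0,\theta]$. Splitters and switches then form linear combinations, and the last cell charges their positive parts. Under BE control $\theta=0$, so no other onramp is restrictive.

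*Proof.* **Step 1: linear forms.** Homogenize by $\alpha_i(\theta,y)=\alpha_{i0}\theta+\sum_j\alpha_{ij}y_j$, and define $h(\theta,y)$ accordingly, so that $h(\theta,\theta y)=\theta h(y)$ for $\theta\ge0$. Put

$$\xi_i=\alpha_i\ \ (i\in I_+),\qquad \xi_i=\tfrac2\varepsilon\alpha_i\ \ (i\in I_-),\qquad \xi_0=-\sum_{i=1}^M\xi_i .$$

Let $\mu_{2j-1}=y_j/m$ and $\mu_{2j}=(\theta-y_j)/m$. Substituting $\theta=\sum_\nu\mu_\nu$ and $y_j=m\mu_{2j-1}$ gives $\xi_i=\sum_\nu A_{i\nu}\mu_\nu$, for an integer matrix $A$ with zero column sums. Define

$$\bar A=1+\max|A_{i\nu}|,\qquad \gamma_{i\nu}=\frac{1+A_{i\nu}/\bar A}{M+1},\qquad c=\frac{2}{\bar A(M+1)} .$$

Then $\gamma_{i\nu}>0$, $\sum_{i=0}^M\gamma_{i\nu}=1$, and

$$\sum_\nu\gamma_{i\nu}\mu_\nu-\frac\theta{M+1}=\frac c2\,\xi_i. \tag{1}$$

**Step 2: layout.** Number the pairs $(\nu,i)$ lexicographically by $\kappa=1,\dots,Q$, where $Q=2m(M+1)$. With $S=m+M+8$, define the slots

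$$a_j=jS,\qquad t_\kappa=(m+2)S+3\kappa,\qquad e^*=t_Q+3Q(M+1)+3,\qquad b_i=e^*+3(i+1),$$

and let $H=b_M+2$. The freeway has six stages. We describe the signal when every switch uses a canonical plan.

*(a)* The first module is $\mathrm{Sw}(3,5,6)$. We set $w_0=0$ and let the onramp of its buffer supply $\lambda+\delta_3$. Call the parameter of this switch $\theta\in[0,1]$. Its output signal is $\theta\delta_5+(1-\theta)\delta_6$. For this module only, we count $\delta_6$ as part of the nominal output. The signal passed on is then $\theta\delta_5-\theta\delta_6$.

*(b)* By Lemma 4, spread slot $5$ equally over $a_1,\dots,a_m$, and slot $6$ equally over $b_0,\dots,b_M$.

*(c)* For $j=1,\dots,m$, apply $\mathrm{Sw}(a_j,\,a_j+m+2,\,a_j+m+3)$. Here $u=\theta/m$, and we write the parameter as $y_j/m$ with $y_j\in[0,\theta]$. The two output slots carry $\mu_{2j-1}$ and $\mu_{2j}$.

*(d)* By Lemma 4, spread these $2m$ values so that slot $t_\kappa$ carries $\gamma_{i\nu}\mu_\nu$, where $\kappa$ is the number of $(\nu,i)$.

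*(e)* For $\kappa=Q,Q-1,\dots,1$, apply $\mathrm{Sw}(t_\kappa,e^*,b_i)$, with $i$ taken from the pair numbered $\kappa$. Let $V_i\ge0$ be the sum of the parameters of the switches that lead to $b_i$. By (1), the signal afterwards satisfies

$$z(b_i)=\tfrac c2\,\xi_i-V_i. \tag{2}$$

*(f)* The last module is a splitter with windows $(b_i,b_i+2)$ for $1\le i\le M$. The offset is $0$ for $i\in I_+$ and $1$ for $i\in I_-$. We take $\sigma(E)=E-\varepsilon(E-1)^+$, or $\sigma(E)=E$ if $I_-=\emptyset$.

The hypotheses of Lemmas 3–5 hold throughout. After stage (a), every signal is the difference of two nonnegative sequences with sum $\theta$ each, so $|z|\le1$. The spacing $S$ gives the required distances in stages (b)–(d). In stage (e), the slots $t_\kappa$ are three apart, those after $t_\kappa$ have already been emptied, and all negative values lie after $e^*$. In stage (f), the signal is supported on $e^*$ and the $b_i$.

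Claim 2 is now clear. By Lemma 5(2), BE control chooses $\theta=0$ and has one violation in stage (a). All later signals vanish, so there is no other violation. This proves claim 1.

**Step 3: weights.** We choose the weights from downstream to upstream. Stage (f) has weight $1$. By Lemma 3, its window $i$ costs

$$2z(b_i)^+\quad(i\in I_+),\qquad\qquad 2+2z(b_i)-\varepsilon z(b_i)^+\quad(i\in I_-). \tag{3}$$

Switch $\kappa$ of stage (e) has $p=\kappa$ and $p^+=\kappa+1$. Its price is at least $(e^*-t_Q-1)-3Q(M+1)=2$. The costs (3) are $2$-Lipschitz, and the inputs $u$ in stage (e) do not depend on the parameters of that stage. Therefore, for given $(\theta,y)$, it is optimal to set these parameters to zero, and we do so.

Give stage (d) the weight $Q+1$. Let $\pi_0$ be the price in stage (a), and let $\pi_1,\dots,\pi_m$ be the prices in stage (c). By (2), (3) and Lemmas 4 and 5,

$$\mathrm{TTS}=\text{const}+c\sum_{i\in I_+}\alpha_i(\theta,y)^+-c\sum_{i\in I_-}\alpha_i(\theta,y)^++(L_0+\pi_0)\theta+\sum_{j=1}^m\Big(L_j+\frac{\pi_j}m\Big)y_j .$$

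The coefficients $L_j$ collect the costs of spreading, the terms $p(b-a)u$, and the linear terms in (3). For $j\ge1$ they arise only in stages (d)–(f), so they are already fixed.

We require $\pi_j=m(c\alpha_{0j}-L_j)$ for $j\ge1$. To achieve this, put $\Omega=Q+1+\max_{j\ge1}|\pi_j|$, and give switch $j$ of stage (c) the weights

$$p=(m-j+1)\Omega,\qquad p^+=p+\frac{p+\pi_j}{m+1}.$$

Since $\ell=m+1$ and $b-e=1$, its price is $\pi_j$. Moreover $p\le p^+\le p+\Omega$.

Give stage (b) the weight $(m+1)\Omega$. This fixes $L_0$, and we require $\pi_0=c\alpha_{00}-L_0$. This is achieved by $p=(m+1)\Omega+|\pi_0|$ and $p^+=2p+\pi_0$ in stage (a).

The weights are nonincreasing along the freeway, so Lemma 1 applies. Since $\theta=0$ is the BE plan, we obtain

$$\mathrm{TTS}=\mathrm{TTS}_{\rm BE}+c\,h(\theta,y),\qquad 0\le y_j\le\theta\le1. \tag{4}$$

**Step 4: arbitrary plans.** Take any feasible plan. Replace the supply function of every buffer by the constant $F$, its level. By Lemma 2 this does not increase the cost of the plan, and it does not change any canonical trajectory. In the modified freeway no module influences those upstream of it.

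Now treat the switches from upstream to downstream. Once all earlier switches use canonical plans, the input of the current switch is admissible. Replace its plan by the canonical plan of Lemma 5(3). Upstream flows do not change, and the cumulative flows in the switch do not decrease. By Lemma 2, neither do those downstream, so TTS does not increase. The plans of the other ramps remain feasible, because each constraint involves only one ramp.

Hence $\mathrm{TTS}^*$ is the minimum of (4), and homogeneity gives claim 3. If $h(y^*)<0$, the canonical plans with parameters $(\theta,\theta y^*)$ beat the BE plan for all $\theta\in(0,1]$ and converge to it as $\theta\to0$. This gives claim 4.

**Step 5: size.** There are $O(Q)$ modules, and $H=O(m^2+mM^2)$. Let $N=m\bar A(M+1)$. The coefficients of all signal values, as forms in $(\theta,y)$, are multiples of $1/N$. So are $L_1,\dots,L_m$, $\pi_1,\dots,\pi_m$ and $\Omega$. All weights are then multiples of $1/((m+1)N^2)$, and they are polynomially bounded.

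Every datum is obtained by a bounded number of rounds of sums, maxima, and products or quotients of two numbers. Each round can be carried out in logarithmic space. ∎

Checking Definition 1 along the BE trajectory takes $O(nT)$ arithmetic operations for classical cells. Our first consequence shows what an exact test of this kind would entail.

**Corollary 1.** Consider instances with only classical cells and exactly one violation. Feasibility of an arbitrary system of linear inequalities with integer coefficients reduces to deciding whether BE control is suboptimal on such an instance. The reduction can be carried out in strongly polynomial time, and also in logarithmic space.

*Proof.* Let the system have $m$ variables and coefficients of absolute value at most $K\ge1$. If it is feasible, Cramer's rule gives a solution with entries of absolute value at most $(mK)^m$. After an affine substitution, we may therefore assume that it reads $\alpha_i(y)\le0$ with $y\in[0,1]^m$. Let $K'\ge1$ bound the new integer coefficients.

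The minimum of $\sum_i\alpha_i^+$ over the cube is attained at a vertex of the arrangement formed by the hyperplanes $\alpha_i=0$ and the facets of the cube. By Cramer's rule again, it is either zero or at least $1/\Delta$, where $\Delta=(mK')^m$. Thus

$$h=-1+\sum_i(\Delta\alpha_i)^+$$

takes a negative value on the cube exactly if the system is feasible. Apply Theorem 1. For the logarithmic-space version, replace both bounds by larger powers of two. ∎

In particular, the question is P-hard [17]. A strongly polynomial test for the optimality of BE control would give a strongly polynomial algorithm for linear feasibility, the subject of Smale's ninth problem [18].

**Corollary 2.** Deciding whether BE control is optimal in the monotonic CTM is strongly coNP-complete. For each fixed $\varepsilon$ as above, hardness holds on instances with exactly one violation whose cells are as in Theorem 1(2). On these instances, deciding local optimality of the BE plan is also coNP-hard.

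*Proof.* To certify suboptimality, specify for every cell and time the affine pieces of $d_k$ and $s_k$ that contain the density, and which term attains the minimum in the flow equation. What remains is a linear program. Its value can be compared with $\mathrm{TTS}_{\rm BE}$ in polynomial time, so the problem is in coNP.

For hardness, take a graph on $\{1,\dots,m\}$ with edge set $\mathcal E$, and an integer $0\le K\le|\mathcal E|$. Let

$$h(y)=K-\sum_{\{j,j'\}\in\mathcal E}\big((y_j-y_{j'})^++(y_{j'}-y_j)^+\big).$$

This function is concave, so its minimum over the cube is attained at a vertex. The minimum equals $K$ minus the size of a maximum cut. By Theorem 1, BE control is optimal, or equivalently locally optimal, exactly if no cut has more than $K$ edges. Deciding this is coNP-hard [19], and all data are ratios of polynomially bounded integers. ∎

Unless NP = coNP, optimality of BE control therefore has no characterization that can be verified in polynomial time. This remains true if the verifier is given multipliers or any other certificate of polynomial size.

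## 5 Limits of the a-posteriori bounds

We now allow many violations and obtain a large gap on a short freeway.

First note that every feasible plan is within a factor $T+1$ of the optimum. Indeed, each vehicle that is present initially or arrives during the horizon is counted in TTS at least once and at most $T+1$ times.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Consider instances of the monotonic CTM with four cells, one metered onramp, binary-encoded data and

$$\mathrm{TTS}_{\rm BE}\ge(1-\varepsilon)\,T\cdot\mathrm{TTS}_{\rm LB}.$$

It is NP-hard to distinguish those with $\mathrm{TTS}^*\le(1+\varepsilon)\mathrm{TTS}_{\rm LB}$ from those with $\mathrm{TTS}^*\ge(1-\varepsilon)\mathrm{TTS}_{\rm BE}$. It is also NP-hard to approximate $\mathrm{TTS}^*$ within a factor $(1-\varepsilon)T$.

*Proof.* We reduce from Subset Sum [19]. We are given positive integers $a_1,\dots,a_m<B$ with $\sum_i a_i\ge B$, and ask whether a subset sums to $B$. This proof uses ordinary time rather than slots. Put

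$$U=mB,\quad F=2U,\quad C=3U+B,\quad T_0=4m+2,\quad T=\lceil (T_0+1)/\varepsilon\rceil .$$

Let $\sigma(0)=0$. Let $\sigma$ have slope $1$ on the intervals $[iB-a_i,\ iB-a_i/2]$ and beyond $U$, and slope $0$ elsewhere. For $y\in[0,B]$,

$$\sigma(iB-y)=\sigma(iB)-\big[y-\tfrac{a_i}2\big]_0^{a_i/2}=\sigma(iB)-\tfrac y2+\tfrac12\operatorname{dist}(y,\{0,a_i\}). \tag{5}$$

Put $\Lambda_0=\sum_i\sigma(iB)-B/2$. This is nonnegative, since $\sigma(iB)\ge a_i/2$.

**The freeway.** Initially $\rho_2=F$, and everything else is empty.

- Cell 1 is $\mathcal K(\frac12,\frac12,\mathrm{id})$. Its only inflow is $w_0(T_0-1)=\frac12$.
- Cell 2 has $d_2(\rho)=\min\{\rho,F\}$ and $\rho_2^c=F+\Lambda_0$. Above $\rho_2^c$, its supply interpolates linearly between $(\rho_2^c,\frac12)$, $(\rho_2^c+\frac12,\frac1{2T^2})$ and $(\rho_2^c+B,0)$. Its unmetered onramp has constant demand $F$.
- Cell 3 is $\mathcal K(F,C,\sigma)$. Its metered onramp has $\bar r=\bar q=B$ and constant demand $B$. We write $r$ for its rate.
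- Cell 4 is $\mathcal K(C,C,\mathrm{id})$. Its unmetered onramp adds $3U+iB$ vehicles at time $4i-1$, for $i=1,\dots,m$.

Cells 2–4 have weight $1$. Cell 1 has weight $2Z$, where $Z=T(T+1)(\bar\rho_2+\bar\rho_3+\bar\rho_4+B)$.

**The lost flow.** We always have $\rho_2\ge F$, so $\phi_2=s_3(\rho_3)$. The queue cannot decrease, because the ramp demand equals $\bar r$. Let $y_i$ be its increase during the three steps $4i-2$, $4i-1$ and $4i$. The attainable vectors $y$ are exactly those with $y\ge0$ and $\sum_iy_i\le B$.

Let $t=4i$, and suppose that $\rho_3(t-1)=F+r(t-2)$ and $\rho_4(t-1)\le C$. This holds for $i=1$. Then

$$\rho_3(t)=F+r(t-1),\qquad \rho_4(t)=5U+iB+r(t-2).$$

The supply of cell 4 is now $U+2B-iB-r(t-2)\in[B,F]$, so it equals $\phi_3(t)$. Consequently

$$\rho_3(t+1)=C+E_i,\qquad\rho_4(t+1)=C,\qquad\text{where } E_i=iB-y_i\in[0,U].$$

Thus $\phi_2(t+1)=F-\sigma(E_i)$, $\rho_4(t+2)=C$, and

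$$\rho_3(t+2)=E_i-\sigma(E_i)+F+r(t+1)\le C. \tag{6}$$

Cells 3 and 4 then flow freely, and the supposition holds for $i+1$. At all other times $\phi_2=F$.

The total outflow lost by cell 2 is therefore $\Lambda=\sum_i\sigma(E_i)$, and $\rho_2(t)=F+\Lambda+\Phi_1(t)$ for $t\ge T_0$. By (5),

$$\Lambda-\Lambda_0=\frac12\Big(B-\sum_iy_i\Big)+\frac12\sum_i\operatorname{dist}(y_i,\{0,a_i\}).$$

Call a plan *good* if $\Lambda\le\Lambda_0$, and *bad* if $\Lambda\ge\Lambda_0+\frac12$. We need four observations.

- If a subset sums to $B$, choosing $y_i=a_i$ on it and $y_i=0$ elsewhere gives a good plan.
- If no subset does, every feasible plan is bad. To see this, round each $y_i$ to a nearest $\hat y_i\in\{0,a_i\}$. Then $\Lambda-\Lambda_0\ge\frac12|B-\sum_i\hat y_i|\ge\frac12$.
- BE control fills the queue at time $4$. So $y_1=B\ge a_1+1$, and the BE plan is bad.
- Without rate bounds there is always a good plan. Hold $a_i$ vehicles at time $4i$ and release them at time $4i+1$. Inequality (6) still holds, and $\Lambda=\sum_i(\sigma(iB)-a_i/2)\le\Lambda_0$.

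**The cost.** In all these plans $\rho_2\le\rho_2^c+(B+1)/2$, $\rho_3\le C+U$ and $\rho_4<2C$. So no jam density is exceeded, and cells 2–4 together with the queue contribute at most $Z/T$. Cell 1 contributes $Z$ at time $T_0$.

Under a good plan, $\rho_2(T_0)\le\rho_2^c$ and cell 1 empties at once. Under a bad plan, $\phi_1\le1/(2T^2)$ from time $T_0$ on, so $\rho_1\ge\frac12(1-1/T)$ until time $T$. Hence

$$\text{good: }\ \mathrm{TTS}\le Z(1+1/T),\qquad\qquad\text{bad: }\ Z(T-T_0)\le\mathrm{TTS}\le ZT .$$

Even without rate bounds, the queue bound forces $r\ge0$. All densities are then nonnegative, so $Z\le\mathrm{TTS}_{\rm LB}\le Z(1+1/T)$.

All claims now follow from $1/T\le\varepsilon$ and

$$\frac{T-T_0}{1+1/T}>T-T_0-1\ge(1-\varepsilon)T. \qquad∎$$

On the instances constructed here, a lower bound above $(1+\varepsilon)\mathrm{TTS}_{\rm LB}$ would show that no subset sums to $B$. An upper bound below $(1-\varepsilon)\mathrm{TTS}_{\rm BE}$ would show that one does. Unless P = NP, no polynomial-time method can always deliver even one of these two improvements.

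**Remark 2.** The supply functions of cells 2 and 3 are not concave, and $\bar\beta_1=1/(2Z)$ can be exponentially small in the input length. Unlike Corollary 2, Theorem 2 is not a strong hardness result.

## 6 Conclusions

The optimality condition of [1] permits no restrictive cell at any time. We have shown that, with a single exception to it, an exact optimality test must solve general linear programs for classical cells, and a coNP-complete problem for monotonic cells. For monotonic cells, the two simulation bounds cannot always be narrowed in polynomial time either, unless P = NP.

The NP-hardness comes from the interplay of two features, each of which is tractable alone. Without rate bounds, one simulation solves the problem for every monotonic fundamental diagram [1]. With concave diagrams, convex relaxations apply [3, 6]. Together, rate bounds and one convex kink make the problem hard without any capacity drop.

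We leave open whether Theorem 2 holds for polynomially bounded data, and whether Theorem 1 holds when all cells share one fundamental diagram.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Multiply $\rho_k$, $\rho_k^c$, $\bar\rho_k$, $q_k$, $\bar q_k$, $r_k$, $\bar r_k$ and $w_k$ by $p_k$. Multiply $\phi_k$ by $p_{k+1}$, and $w_0$ by $p_1$. Use the demand function $\rho\mapsto p_{k+1}d_k(\rho/p_k)$ and the supply function $\rho\mapsto p_ks_k(\rho/p_k)$.

The new variables satisfy the CTM equations with $\bar\beta_k=p_{k+1}/p_k$, and their unweighted TTS equals the weighted cost. Demand slopes are multiplied by $\bar\beta_k$ and supply slopes are unchanged. Hence Assumption 1 holds, and classical cells remain classical. Each relation in the constraints, the BE rule and Definition 1 is multiplied by a positive number. ∎

*Proof of Lemma 2.* With $R_k(t)=\sum_{t'<t}r_k(t')$, we have $\rho_k=\rho_k(0)+\Phi_{k-1}-\Phi_k+R_k$. The sum $q_k+R_k$ does not depend on the plan. Therefore

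$$\mathrm{TTS}=\text{const}-\sum_{t=0}^T\Big(p_n\Phi_n(t)+\sum_{k=1}^{n-1}(p_k-p_{k+1})\Phi_k(t)\Big),$$

which proves the first claim.

For the second, write

$$\Phi_k(t+1)=\min\big\{\Phi_k(t)+d_k(\rho_k(t)),\ \Phi_k(t)+s_{k+1}(\rho_{k+1}(t))\big\},$$

omitting the second term for $k=n$. Since $d_k$ is nondecreasing, $s_{k+1}$ is nonincreasing and both are $1$-Lipschitz, the right side is nondecreasing in $\Phi_{k-1}(t)$, $\Phi_k(t)$ and $\Phi_{k+1}(t)$. It is also nondecreasing in the function $s_{k+1}$. Induction on $t$ completes the proof. ∎
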